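# From Interventional to Counterfactual Causal Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two established ways to measure how well a high-level causal model abstracts a low-level one. Beckers, Eberhardt, and Halpern (2019) compare the outcomes of the two models context by context, which is a counterfactual comparison. Much later work compares only interventional distributions. For every causal diagram, with or without hidden confounding, we determine how far the least counterfactual error compatible with all experiments can exceed the interventional error. The worst-case ratio is finite exactly when the graph of districts is acyclic and no district contains two variables with children in that district. In that case we give a formula for the ratio that is tight up to an absolute constant. Without confounding, the formula is the fractional chromatic number, so for sparse diagrams the ratio depends neither on the number of variables nor on their ranges. The same criterion decides when every interventional abstraction is an approximation followed by an exact abstraction.

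## 1 INTRODUCTION

A coarse causal model can be asked to get two different things right. It can be asked to predict how often each outcome follows an intervention. It can also be asked to say what would have happened in a particular case, had the intervention been different. The first is needed to control a system, and the second to explain individual events.

Consider the climate model of Chalupka et al. (2016). A wind field influences a field of sea surface temperatures, the two are confounded, and each is summarized by a variable with a few values. One question is whether the summary predicts the frequency of El Niño under each wind pattern. Another is whether it correctly says that this year's El Niño would not have occurred under different winds.

Each question has its own notion of abstraction error. Beckers, Eberhardt, and Halpern (2019), whom we call BEH, extend the exact abstractions of Beckers and Halpern (2019). They match the contexts of the two models once and then compare outcomes under every intervention. A second line of work starts from Rubenstein et al. (2017) and compares distributions, one intervention at a time (Rischel 2020; Rischel and Weichwald 2021). This is the kind of error that is estimated and minimized when abstractions are learned from experiments (Dyer et al. 2023; Felekis et al. 2023).

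Experiments do not in general determine counterfactuals, so a small interventional error cannot guarantee a small counterfactual error. They do constrain counterfactuals, however. Suppose that a high-level model predicts the result of every experiment to within $\varepsilon$. Is there always a system, producing exactly those results, that the model approximately abstracts in the sense of BEH? Or can the experiments jointly refute an abstraction that passes each one of them?

We answer this for every causal diagram. A simple graphical condition separates two cases. When it fails, experiments can force a constant counterfactual error even if $\varepsilon=0$. When it holds, the largest error that they can force is $\min\{1,\kappa\varepsilon\}$, up to absolute constants, for an explicit parameter $\kappa$ of the diagram. For unconfounded models we also find the sharp ratio when the system must obey the diagram in every context. Two consequences follow: a quantitative answer to the decomposition question of BEH, and an error bound for policies that react to low-level detail.

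## 2 PRELIMINARIES

All our models are finite, recursive, and probabilistic.

**Definition 2.1:** A *causal model* $M$ has endogenous variables $X_v$ indexed by a finite set $V$, finitely many exogenous variables, and a probability on *contexts*, the settings $u$ of the exogenous variables. All ranges are finite. Each $X_v$ has an equation $F_v$. For some linear order $\prec$ on $V$, each $F_v$ depends only on the context and on earlier variables. ∎

A *state* is a setting of the endogenous variables. An intervention $\iota=(X_S\gets x_S)$ replaces the equations of the variables in $S\subseteq V$ by constants. We write $M(u,\iota)$ for the resulting state and $\Pr_M^\iota$ for its distribution.

**Definition 2.2:** A *diagram* $G$ on $V$ has directed edges, which form no cycle, and bidirected edges. A model is *over* $G$ if its exogenous variables are independent, the endogenous arguments of each $F_v$ are parents of $v$, and two equations share an exogenous argument only if their vertices are joined by a bidirected edge. A *district* is a connected component of the bidirected part of $G$. ∎

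Districts are the c-components of Tian and Pearl (2002). The climate diagram has two vertices, joined by one edge of each kind, and so has one district.

### 2.1 Abstraction

We work with constructive abstractions and treat each cluster of low-level variables as one vector-valued variable, like the wind field. Thus $M_L$ has variables $X_v$, $M_H$ has variables $Y_v$, and $\tau$ consists of surjections $\tau_v$ from the range of $X_v$ to that of $Y_v$. All interventions on these variables are allowed. The high-level image of $\iota=(X_S\gets x_S)$ is $\tau\iota=(Y_S\gets\tau(x_S))$. We write $\mathrm{TV}(p,q)=\frac12\sum_a|p(a)-q(a)|$.

**Definition 2.3:** The *interventional error* and the *counterfactual error* are

$$e_\tau(M_L,M_H)=\max_\iota\ \mathrm{TV}\big(\tau({\Pr}_{M_L}^{\iota}),\,{\Pr}_{M_H}^{\tau\iota}\big),$$

$$d_\tau(M_L,M_H)=\min_{\tau_{\mathcal U}}\max_\iota\ \Pr\big\{u:\tau(M_L(u,\iota))\ne M_H(\tau_{\mathcal U}(u),\tau\iota)\big\}.$$

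Here $\tau_{\mathcal U}$ ranges over the maps that carry the low-level distribution on contexts to the high-level one. If there is no such map, $d_\tau=1$. ∎

The first quantity is the total variation case of the $\mathcal L_2$-abstraction error (Rischel 2020; Schooltink and Zennaro 2024). It is at most $\sqrt2$ times the version that uses the Jensen–Shannon distance. The second is Definition 4.4 of BEH with the discrete metric on states. Our upper bounds hold for any other metric after multiplication by its diameter.

Always $e_\tau\le d_\tau$. Proposition 4.5 of BEH states that the two vanish together, but one direction fails.

**Example 2.4:** Let $U$ be a fair bit, let all variables be binary, and let $\tau$ be the identity. In $M_L$, let $X_1=0$ and $X_2=U\oplus X_1$. In $M_H$, let $Y_1=0$ and $Y_2=U$. Then $e_\tau=0$. In every context, $M_H$ is wrong about one of the interventions $X_1\gets0$ and $X_1\gets1$, so $d_\tau\ge1/2$. ∎

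No experiment could detect this discrepancy. The next definition isolates the part of the counterfactual error that experiments can establish.

**Definition 2.5:** Two models are *equivalent* if they have the same endogenous variables and ranges, and the same distribution under every intervention. The *forced error* is

$$d^*_\tau(M_L,M_H)=\inf\{d_\tau(M_L',M_H): M_L'\text{ is equivalent to }M_L\}.\qquad∎$$

The hypothesis $M_H$ stays fixed, counterfactuals included. The model $M_L'$ can be any recursive model that agrees with the experiments, and need not be over the diagram of $M_L$. (Section 4 adds that requirement.) We have $e_\tau\le d_\tau^*\le d_\tau$.

## 3 LIFTING AN INTERVENTIONAL ABSTRACTION

One might hope that $e_\tau=0$ at least implies $d^*_\tau=0$. This fails for the front-door diagram.

**Example 3.1:** The diagram is $1\to2\to3$ with $1\leftrightarrow3$. Let $U$ be a fair bit. The variable $X_1$ ranges over pairs of bits and has equation $X_1=(U,0)$. The variable $X_2$ copies the second bit of $X_1$, and $X_3=U\oplus X_2$. Let $\tau$ keep $X_3$ and send the other two variables to constants, and let $M_H$ make $Y_3$ a fair bit. Then $e_\tau=0$.

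In any equivalent model, $X_1$ precedes $X_2$, because intervening on $X_1$ affects $X_2$. Under $X_2\gets b$, the variable $X_3$ is almost surely the first bit of $X_1$ plus $b$. So $X_2\gets0$ and $X_2\gets1$ give different values of $X_3$ in almost every context. They have the same high-level image, and hence $d^*_\tau\ge1/2$. ∎

We now identify the diagrams in which nothing of this kind can happen.

**Definition 3.2:** The *district graph* of $G$ has an arc $A\to B$ between distinct districts whenever some vertex of $A$ has a child in $B$. A vertex is a *treatment* if it has a child in its own district. A district is *treated* if it contains a treatment, and *plain* otherwise. The diagram is *untangled* if its district graph is acyclic and each district contains at most one treatment. Otherwise it is *tangled*. ∎

**Definition 3.3:** A set of districts is *independent* if no arc joins two of its members. A *weighting* assigns numbers $\lambda_B\ge0$ to the districts so that every independent set has total weight at most 1. Let

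$$\kappa(G)=\max_{\lambda}\Big(\sum_{B\text{ plain}}\lambda_B+\sum_{B\text{ treated}}\sqrt{\lambda_B}\Big),$$

where the maximum is over weightings. ∎

This is our main result. All proofs are in the appendix.

**Theorem 3.4:** *Let $G$ be a diagram.*

*(a) If $G$ is untangled, then for all $M_L$ and $M_H$ over $G$ and all $\tau$,*
$$e_\tau\ \le\ d^*_\tau\ \le\ 721\,\kappa(G)\,e_\tau .$$

*(b) If $G$ is untangled and $0<\varepsilon\le1$, then there are $M_L$ and $M_H$ over $G$ and a map $\tau$ with $e_\tau\le\varepsilon$ and $d^*_\tau\ge\frac1{300}\min\{1,\kappa(G)\varepsilon\}$.*

*(c) If $G$ is tangled, then there are $M_L$ and $M_H$ over $G$ and a map $\tau$ with $e_\tau=0$ and $d^*_\tau\ge1/4$.*

By linear programming duality, the largest total weight of a weighting is the fractional chromatic number $\chi^*$ of the district graph. If there are $t$ treated districts, then

$$\max\{\chi^*,\sqrt t\}\le\kappa(G)\le\chi^*+\sqrt{t\chi^*}.$$

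The lower bound uses $\lambda_B\le 1$ and the weighting that gives $1/t$ to each treated district. The upper bound is Cauchy–Schwarz. Here are some cases.

| Diagram | $\kappa(G)$ |
|---|---|
| Unconfounded, at most $k$ parents per variable | at most $k+1$ |
| Unconfounded, edges only between consecutive layers | at most 2 |
| Unconfounded and complete, $n$ variables | $n$ |
| The climate diagram | 1 |
| The instrumental variable diagram | 2 |
| $t$ disjoint copies of the climate diagram | $\sqrt t$ |

So for a sparse or layered unconfounded system of any size, the forced error and the interventional error agree up to a constant. The same holds for the climate model, at any resolution of the two fields. Confounded treatments are different: their cost accumulates even when they do not interact.

The proof of (a) has two steps. First, a single intervention can fix the external parents of all districts in an independent set. The errors of these districts therefore share one budget, and $\kappa$ converts these budgets into a bound for the whole system. Second, we build a low-level model that follows $M_H$ while keeping the required distributions. It lets local errors in opposite directions cancel before it departs from $M_H$. Part (b) shows that this cancellation is unavailable at treated districts.

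The closest earlier results on abstraction concern the exact case. Xia and Bareinboim (2024) relate constructive abstraction to agreement on all counterfactual distributions. They too pass to equivalent models, but they start from counterfactual agreement, where we start from interventional agreement. Schooltink and Zennaro (2024) align interventionally consistent abstractions with cluster diagrams and constructive abstractions at zero error. For positive error and $n$ unconfounded variables, the standard coupling of one mechanism at a time gives the factor $n$. We know of no earlier bound on $d_\tau^*$ that is independent of $n$, or of any criterion for confounded diagrams.

Related comparisons exist for stochastic processes. Acciaio, Hou, and Pammer (2025) show that the adapted total variation distance over $n$ steps is at most $2n-1$ times the ordinary one, and that this is sharp. Beiglböck and Zona (2025) give dimension-free bounds for one-sided causal couplings. These results couple two fixed distributions. We need one construction that serves all interventions and all their low-level implementations.

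Several of our tools come from elsewhere. The recursion that we use at plain districts follows the running minimum of a likelihood ratio. This is the idea of the "maximum condition" of Maurer and Pietrzak (2004), whose bound assumes closeness under adaptive experiments and loses a logarithmic factor. Closely related couplings appear in Beiglböck and Zona (2025) and in block verification for speculative decoding (Sun et al. 2025). Isolating districts by fixing their parents is the method of Acharya et al. (2018). Lemma A.1 is a variant of the lower bound for product measures of Avital et al. (2026), and we include a direct proof.

## 4 KEEPING THE DIAGRAM

The model built for Theorem 3.4(a) satisfies every constraint that $G$ places on interventional distributions. In a given context, however, a variable may depend on non-parents. A modeler who reads $G$ as a claim about each context will exclude such models. For unconfounded diagrams we can say exactly what this costs.

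Let $d^G_\tau$ be defined like $d^*_\tau$, with $M_L'$ required to be over $G$. Without bidirected edges, the districts are single vertices. Let

$$\kappa'(G)=\max_\lambda\sum_{v\text{ has a parent}}\sqrt{\lambda_v}.$$

**Theorem 4.1:** *Let $G$ have a directed edge and no bidirected edges. Then $d^G_\tau\le12\kappa'(G)e_\tau$ for all models over $G$. For each $0<\varepsilon\le1$, there are models over $G$ with $e_\tau\le\varepsilon$ and $d^G_\tau\ge\frac1{12}\min\{1,\kappa'(G)\varepsilon\}$.*

For a chain of $n$ variables, $\kappa=2$, while $\kappa'$ has order $\sqrt n$. So the same experiments can force a large counterfactual error under one reading of the diagram and a negligible one under the other.

## 5 DECOMPOSITION AND POLICIES

BEH ask when an approximate abstraction is an approximation followed by an exact abstraction. Their Theorem 5.6 concerns the existence of an intermediate deterministic model, and gives no bound on its distance from the original one. For probabilistic models known through experiments, we obtain both a criterion and a bound.

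**Corollary 5.1:** *Let $M_L$ and $M_H$ be over an untangled diagram $G$. There are a model $M_L'$ equivalent to $M_L$ and a model $M^*$ differing from $M_L'$ only in its equations, such that $d_\tau(M^*,M_H)=0$ and, for every $\iota$,*
$$\Pr\{u:M_L'(u,\iota)\ne M^*(u,\iota)\}\le721\,\kappa(G)\,e_\tau(M_L,M_H).$$
*For each tangled $G$, there are models over $G$ with $e_\tau=0$ such that every $M^*$ with the variables of $M_L$ and $d_\tau(M^*,M_H)=0$ is at total variation distance at least $1/4$ from $M_L$ under some intervention.*

The second consequence makes no mention of counterfactuals. A high-level manipulation can be carried out in many ways (Spirtes and Scheines 2004), and the choice may react to detail that the high-level model omits. In Example 3.1, setting $X_2$ to the observed first bit of $X_1$ makes $X_3$ constant, although every fixed setting leaves it a fair bit.

List the districts of an untangled diagram in topological order. A *high-level policy* chooses the intervention on each district as a function of the high-level values of earlier districts. An *implementation* chooses a low-level intervention with the prescribed image, and may use all the low-level values of earlier districts to do so.

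**Corollary 5.2:** *Let $M_L$ and $M_H$ be over an untangled diagram $G$. For every high-level policy and every implementation, the distribution of $\tau(X)$ in $M_L$ is within $721\kappa(G)e_\tau$ in total variation of the distribution of $Y$ in $M_H$.*

For a sparse unconfounded system evolving in time, this bound does not grow with the horizon.

## 6 DISCUSSION AND CONCLUSIONS

We have determined the worst-case relation between the interventional error of an abstraction and the counterfactual error that experiments force. On untangled diagrams the ratio has order $\kappa(G)$, and on all other diagrams it is infinite. In particular, the equivalence of the two exact notions holds, up to equivalent low-level models, precisely on untangled diagrams.

The upper bound says that a counterfactual reading of the high-level model is compatible with the experiments. As Example 2.4 shows, it does not say that this reading is true. The lower bounds use the discrete metric and maps $\tau$ that discard information, and we have not optimized the constants. Two questions remain open: the sharp ratio for each diagram when $\tau$ is the identity, and the extension of Theorem 4.1 to confounded diagrams.

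## Appendix: Proofs

### The upper bound

Throughout this part, $0<\varepsilon\le1/10$. For distributions $p$ and $q$ on a finite set, let

$$K(p,q)=\sum_a\min\Big\{|p(a)-q(a)|,\ \frac{(p(a)-q(a))^2}{\varepsilon\,(p(a)+q(a))}\Big\},$$

omitting points where both vanish.

**Lemma A.1:** *If $\mathrm{TV}(\bigotimes_jp_j,\bigotimes_jq_j)\le\varepsilon$, then $\sum_jK(p_j,q_j)\le60\varepsilon$, and $\mathrm{TV}(p_j,q_j)^2\le2\varepsilon K(p_j,q_j)$ for each $j$.*

**Proof:** Put $k_j=K(p_j,q_j)$ and $k=\sum_j k_j$. Let $f_j$ be the function $(p_j-q_j)/(\varepsilon(p_j+q_j))$, truncated to $[-1,1]$. Then

$$\sum_a(p_j-q_j)f_j=k_j,\qquad \sum_a(p_j+q_j)f_j^2\le k_j/\varepsilon .$$

Suppose that $k>60\varepsilon$, and let $\theta=3\varepsilon/k<1/20$. Define

$$\alpha_j=\sum_ap_j\exp(i\theta f_j),\qquad\beta_j=\sum_aq_j\exp(i\theta f_j).$$

The numbers $\prod\alpha_j$ and $\prod\beta_j$ are the expectations of one function of modulus 1 under the two product measures. So they differ by at most $2\varepsilon$.

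Since $\operatorname{Re}\beta_j\ge1-\theta^2k_j/(2\varepsilon)$, we have $|\prod\beta_j|\ge1-3\theta/2\ge0.925$. Next,

$$\alpha_j-\beta_j=\sum_a 2(p_j-q_j)\sin(\theta f_j/2)\cdot i\exp(i\theta f_j/2).$$

The real coefficients here are nonnegative, and their sum lies between $0.99\theta k_j$ and $\theta k_j$. Each point $\zeta$ on the segment from $\beta_j$ to $\alpha_j$ has $|\arg\zeta|\le\theta$ and $\cos\theta\le|\zeta|\le1$. Hence

$$\operatorname{Im}\big(i\exp(i\theta f_j/2)/\zeta\big)\in[0.99,1.01].$$

Integrating $\operatorname{Im}(d\zeta/\zeta)$ along each segment and summing gives

$$\phi:=\sum_j(\arg\alpha_j-\arg\beta_j)\in[2.94\varepsilon,\,3.03\varepsilon].$$

Thus $|\prod\alpha_j-\prod\beta_j|\ge0.925\sin\phi>2\varepsilon$, a contradiction.

For the second claim, the points with $|f_j|=1$ contribute at most $\min\{k_j,2\varepsilon\}\le\sqrt{2\varepsilon k_j}$ to $\sum_a|p_j-q_j|$. The other points contribute at most $\sqrt{2\varepsilon k_j}$, by Cauchy–Schwarz. ∎

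Define $g(z)=z$ for $0\le z\le1$, and $g(z)=1+\varepsilon(1-z^{-1/\varepsilon})$ for $z\ge1$. This function is increasing, concave, continuously differentiable, and at most $1+\varepsilon$.

**Lemma A.2:** *For $z\ge1$ and all distributions $p$ and $q$,*
$$\sum_{a:\,q(a)>0}q(a)\,g\big(zp(a)/q(a)\big)\ge g(z)-12K(p,q).$$

**Proof:** Let $\psi(y)=g(zy)$ and $D(y)=\psi(1)+\psi'(1)(y-1)-\psi(y)$. We have $\psi(0)=0$, $\psi(1)\le2$, and $0\le\psi'(1)\le1$. Monotonicity for $y\ge1$ and concavity for $y\le1$ give $D(y)\le2|y-1|$. Also $|\psi''(y)|\le2/(\varepsilon y^2)$ except at one point, so $D(y)\le4(y-1)^2/\varepsilon$ on $[1/2,2]$. Outside that interval, $|y-1|\ge(y+1)/3$. Therefore, for all $y\ge0$,

$$D(y)\le12\min\Big\{|y-1|,\ \frac{(y-1)^2}{\varepsilon(y+1)}\Big\}.$$

Put $y=p(a)/q(a)$, multiply by $q(a)$, and sum. The linear terms add up to $-\psi'(1)\,p\{q=0\}$. This loss is covered by the points with $q(a)=0$, which contribute $p\{q=0\}$ to $K(p,q)$. ∎

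Now fix $M_L$ and $M_H$ over an untangled $G$. List the districts as $B_1,\dots,B_m$ in topological order. For a low-level state $x$, let $x_{<j}$ be its restriction to the districts before $B_j$. The *response* of $B_j$ at $x$ is the following function of the context. It depends on $x$ only through $x_{<j}$.

- If $B_j$ is plain, it is the vector of values returned by the equations of $B_j$ at $x$. Call its law $p_j^x$. Let $A_j^x$ be the high-level response at $\tau(x)$, and $q_j^x$ its law. The district has one *test*, the pair $(\tau p_j^x,q_j^x)$.
- If $B_j$ is treated, it is $(W,(T_w)_w)$. Here $W$ is the value returned by the treatment's equation, and $T_w$ is the vector returned by the other equations when the treatment equals $w$. Let $(C,(E_c)_c)$ be the high-level response at $\tau(x)$. The *tests* are the pair of laws of $\tau(W,T_W)$ and $(C,E_C)$, and, for each $w$, the pair of laws of $\tau(T_w)$ and $E_{\tau(w)}$.

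These descriptions are complete, because every directed edge inside a district starts at its treatment. In each model, the responses of different districts at a fixed state are independent.

For each $j$ and $x_{<j}$, choose a test whose two laws are farthest apart in total variation. Let $\Delta_j^x$ be that distance, and $K_j^x$ the value of $K$ on that test.

**Lemma A.3:** *If $e_\tau\le\varepsilon$, then for every state $x$ the numbers $\lambda_j=K_j^x/(60\varepsilon)$ form a weighting, and $\Delta_j^x\le11\varepsilon\sqrt{\lambda_j}$. Consequently,*
$$12\sum_{B_j\text{ plain}}K_j^x+6\sum_{B_j\text{ treated}}\Delta_j^x\le720\,\kappa(G)\,\varepsilon.$$

**Proof:** Let $I$ be an independent set of districts. Set all variables outside these districts as in $x$. If the chosen test of a treated district in $I$ concerns $T_w$, also set its treatment to $w$. All external parents of the districts in $I$ are now fixed. So, after applying $\tau$, the laws of the remaining variables in the two models are the products of the laws in the chosen tests. They are within $\varepsilon$ of each other, and Lemma A.1 applies. The last inequality follows from the definition of $\kappa$. ∎

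**Lemma A.4:** *Let $B_j$ be treated. From its high-level response at $\tau(x)$ and fresh randomness, we can generate $(W,(T_w)_w)$ so that $(W,T_W)$ and each $T_w$ have the same laws as in $M_L$ at $x$, and*
$$\Pr\{\tau(W,T_W)\ne(C,E_C)\}\le\Delta_j^x,\qquad\Pr\{\tau(T_w)\ne E_{\tau(w)}\}\le3\Delta_j^x .$$

**Proof:** We use maximal coupling in the following form. Suppose that a high-level random value has law $\nu$ on some event, and $\mu$ is a measure on low-level values with the same total mass. On that event we can generate a low-level value with law $\mu$ whose image differs from the high-level value with probability $\mathrm{TV}(\tau\mu,\nu)$.

Write $\Delta=\Delta_j^x$. Let $p(w,t)$ and $p_w(t)$ be the laws of $(W,T_W)$ and $T_w$ in $M_L$. Generate $(W,T^\circ)$ with law $p$, maximally coupled to $(C,E_C)$.

Fix $w$. On $\{W=w\}$, put $T_w=T^\circ$. The probability that $W=w$ and $\tau(T^\circ)\ne E_{\tau(w)}$ is at most $\Delta$. On $\{W\ne w\}$, we need $T_w$ to have law $\mu=p_w-p(w,\cdot)$. This measure is nonnegative, since it is the law of $T_w$ on $\{W\ne w\}$ in $M_L$.

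Let $\nu$ be the law of $E_{\tau(w)}$ on $\{W\ne w\}$. It is the full law of $E_{\tau(w)}$ minus its law on $\{W=w\}$. These are within $\Delta$ of $\tau p_w$ and $\tau p(w,\cdot)$, respectively. Hence $\mathrm{TV}(\tau\mu,\nu)\le2\Delta$, and a maximal coupling on $\{W\ne w\}$ finishes the construction. ∎

**Theorem 3.4(a):** *If $G$ is untangled, then $e_\tau\le d_\tau^*\le721\kappa(G)e_\tau$.*

**Proof:** Only the second inequality needs proof. We construct $M_L'$, show that it is equivalent to $M_L$, and bound its error.

*The construction.* A context of $M_L'$ consists of a context of $M_H$ and independent auxiliary randomness for each district. Only finitely many distributions are sampled below, so this randomness can be stored in finite tables. Let $\tau_{\mathcal U}$ be the projection onto the context of $M_H$.

For each state $x$, we generate responses for $B_1,\dots,B_m$ in turn, using only $x_{<j}$ at step $j$. These responses are the equations of $M_L'$. The model is recursive in the order of the districts, with treatments first within their districts.

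At treated districts we use Lemma A.4. At plain districts we first choose a high-level output. For a string $b$ of outputs of the plain districts up to $j$, define numbers $P_j(b)$ and $R_j(b)$, which also depend on $x$. Both start at 1 and are unchanged at treated districts. At a plain district,

$$P_j(ba)=P_{j-1}(b)\,(\tau p_j^x)(a),\qquad R_j(ba)=\min\{R_{j-1}(b)\,q_j^x(a),\ P_j(ba)\}.$$

The procedure keeps a flag, initially on. Suppose that it reaches a plain $B_j$ with string $b$.

1. If the flag is on and $A_j^x=a$, accept $a$ as the output with probability $R_j(ba)/(R_{j-1}(b)q_j^x(a))$.
2. If $a$ is rejected, or the flag was already off, turn the flag off. Draw the output $a'$ with probability proportional to $P_j(ba')-R_j(ba')$.
3. Draw the low-level response from $p_j^x$, conditioned on its image being the output.

Choices that are undefined arise only on null events and can be made arbitrarily.

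*Equivalence.* Fix $x$. We claim that after step $j$ the string is $b$ with probability $P_j(b)$, and is $b$ with the flag on with probability $R_j(b)$. Assume this for $j-1$, and let $B_j$ be plain. Since $A_j^x$ is independent of the earlier steps, the mass accepted at $ba$ is $R_j(ba)$. The remaining mass with prefix $b$ is

$$P_{j-1}(b)-\sum_aR_j(ba)=\sum_a\big(P_j(ba)-R_j(ba)\big).$$

Step 2 distributes it so that each $ba$ has total mass $P_j(ba)$. This proves the claim.

It follows that the plain responses at $x$ are independent, with laws $p_j^x$. Each treated district uses separate randomness, so all the responses at $x$ are independent.

Let $\iota$ set $S$ as in $x$. The resulting state is $x$ exactly when $F_v(x,u)=x_v$ for all $v\notin S$. This is an intersection of one event for each response at $x$. At a treated district, the event concerns a single $T_w$ if the treatment is in $S$, and $(W,T_W)$ otherwise. Each event has the same probability in $M_L'$ as in $M_L$, and the events are independent in both models. So the models are equivalent.

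*The error.* If $e_\tau>1/10$, the bound is trivial. Otherwise take any $\varepsilon\in(0,1/10]$ with $\varepsilon\ge e_\tau$. The construction does not depend on this choice.

Fix $\iota$, and now let $x$ be the random state $M_L'(u,\iota)$. Let $\mathcal F_j$ be generated by the high-level and auxiliary randomness of the first $j$ districts. Then $x_{<j}$ is $\mathcal F_{j-1}$-measurable.

Let $\Omega_j$ be the event that the flag, computed along $x$, is on after step $j$, and that $\tau(x)$ agrees with $M_H(\tau_{\mathcal U}(u),\tau\iota)$ on $B_1,\dots,B_j$. On $\Omega_j$, put $Z_j=P_j(b)/R_j(b)\ge1$, where $b$ is the current string, and $\Psi_j=g(Z_j)$. Off $\Omega_j$, put $\Psi_j=0$. Thus $\Psi_0=1$.

Condition on $\mathcal F_{j-1}$ and suppose that $\Omega_{j-1}$ holds. If $B_j$ is plain, then $A_j^x$ has law $q_j^x$. Given $A_j^x=a$, put $y_a=Z_{j-1}(\tau p_j^x)(a)/q_j^x(a)$. Acceptance has probability $\min\{1,y_a\}$. It implies $\Omega_j$ and gives $Z_j=\max\{1,y_a\}$. Since $\min\{1,y\}\,g(\max\{1,y\})=g(y)$, Lemma A.2 gives

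$$\mathbb E[\Psi_j\mid\mathcal F_{j-1}]=\sum_aq_j^x(a)g(y_a)\ge\Psi_{j-1}-12K_j^x .$$

If $B_j$ is treated, the flag and the ratio $P_j/R_j$ do not change. By Lemma A.4, agreement fails with probability at most $3\Delta_j^x$. As $g\le2$, the expected loss is at most $6\Delta_j^x$. Off $\Omega_{j-1}$ there is no loss.

Lemma A.3 holds for every state, and so for the random state $x$. Summing over $j$ gives $\mathbb E\Psi_m\ge1-720\kappa(G)\varepsilon$. Since $g\le1+\varepsilon$ and $\kappa(G)\ge1$,

$$\Pr(\Omega_m)\ge\mathbb E\Psi_m-\varepsilon\ge1-721\kappa(G)\varepsilon .$$

Take $\varepsilon=e_\tau$, or let $\varepsilon\to0$ if $e_\tau=0$. This gives $d_\tau(M_L',M_H)\le721\kappa(G)e_\tau$. ∎

### The lower bounds

In the models below, each variable has a *visible* part and a *hidden* part, either of which may be empty. The map $\tau$ keeps the visible part. A *sign* is an element of $\{-1,1\}$.

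Given a tree of bidirected edges, put an independent uniform exogenous sign on each edge. Let the *share* $r_v$ be the product of the signs on the edges at $v$. The shares are uniform subject to $\prod_vr_v=1$. In particular, any proper subfamily consists of independent uniform signs. A tree with one vertex has $r_v=1$.

For an untangled $G$ we use the following setup. For each directed edge between different districts, the variable at its tail carries a hidden sign. Let $\sigma_v$ be the product of these signs over the edges entering $v$, and let $\sigma_B=\prod_{v\in B}\sigma_v$. These are functions of the state. Each hidden sign occurs in exactly one $\sigma_B$.

For a set $J$ of districts, a *random implementation outside $J$* sets every variable outside the districts of $J$. It gives them fixed visible parts and independent uniform hidden signs. Its high-level image is constant.

**Lemma A.5:** *Let $M'$ be any recursive model on these variables, and let $\eta_B\ge0$. There is a set $J$ with $\sum_{B\in J}\eta_B\ge\frac12\sum_B\eta_B$ such that $J$, and each subset of it, has the following property. Fix a context and any intervention inside the districts of $J$. Under a random implementation outside $J$, the signs $(\sigma_B)_{B\in J}$ are independent. Each is uniform if $B$ has an external parent, and equals 1 otherwise.*

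**Proof:** Let $\ell(B)$ be the last external parent of $B$ in the order of $M'$, if there is one. Joining each $B$ to the district of $\ell(B)$ gives a forest, because the district graph is acyclic. Color it with two colors, and let $J$ be the heavier class. Then $\ell(B)$ lies outside the districts of $J$ for all $B\in J$, and the same holds for each subset of $J$.

For each $B\in J$ with an external parent, single out the sign on one edge from $\ell(B)$ into $B$. Fix all other signs of the implementation, and list these districts by the position of $\ell(B)$. Every external parent of $B$ other than $\ell(B)$ precedes $\ell(B)$. So $\sigma_B$ is the sign singled out for $B$ times a function of the signs singled out for earlier districts. The claim follows. ∎

We also use a standard bound:

$$\text{if }\chi^2(p_j\|q_j)\le\eta_j^2\text{ for all }j,\text{ then }\ \mathrm{TV}\Big(\bigotimes_jp_j,\bigotimes_jq_j\Big)\le\Big(\sum_j\eta_j^2\Big)^{1/2}.\tag{1}$$

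It holds because $1+\chi^2$ is multiplicative, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and $\exp(s)-1\le2s$ for $0\le s\le1$.

**Theorem 3.4(b):** *If $G$ is untangled and $0<\varepsilon\le1$, then some models over $G$ have $e_\tau\le\varepsilon$ and $d^*_\tau\ge\frac1{300}\min\{1,\kappa(G)\varepsilon\}$.*

**Proof:** Let $\lambda$ attain $\kappa(G)$. Put

$$\kappa_1=\sum_B\lambda_B,\qquad\kappa_2=\sum_{B\text{ treated}}\sqrt{\lambda_B}.$$

One of these is at least $\kappa(G)/2$, and we give a construction for each.

In both, put shares $r_v$ on a spanning tree of each district. The symbol $o_v$ stands for $r_v\sigma_v$ in $M_L$, and for an independent uniform exogenous sign in $M_H$. Apart from this, $M_H$ has the same equations for the visible parts as $M_L$. So the districts of $M_H$ do not interact. In $M_L$, given the earlier districts, $(o_v)_{v\in B}$ is uniform subject to $\prod_{v\in B}o_v=\sigma_B$.

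*First construction.* All hidden signs are independent and uniform. In each district $B$, one chosen vertex has visible part $c_Bo_v$, where $c_B$ is an independent bit equal to 1 with probability $\varepsilon\lambda_B$. Every other vertex has visible part $o_v$.

Under any intervention, the visible parts of different districts are independent. If a variable of $B$ is set, or if $\sigma_B$ is uniform, the visible part of $B$ has the same law in both models. The remaining districts are untouched by the intervention and have all their external parents set. They therefore form an independent set. For each of them the two laws agree given $c_B=0$, and so are within $\varepsilon\lambda_B$. Hence $e_\tau\le\varepsilon$.

Let $M'$ be equivalent to $M_L$, and fix $\tau_{\mathcal U}$. Take $J$ from Lemma A.5 with $\eta=\lambda$, and use a random implementation outside $J$. By equivalence, the product of the visible values of each $B\in J$ in $M'$ is almost surely $0$ or $\sigma_B$.

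In $M_H$ these products are independent, and take each of the values $\pm1$ with probability $\varepsilon\lambda_B/2$. They are functions of the context, so by Lemma A.5 they are independent of $(\sigma_B)_{B\in J}$. The two runs therefore disagree with probability at least $1-\prod_{B\in J}(1-\varepsilon\lambda_B/2)$. Some fixed intervention does at least as well as the average. Thus

$$d^*_\tau\ge1-\exp(-\varepsilon\kappa_1/4).\tag{2}$$

*Second construction.* Plain districts have no visible parts. In a treated district $B$, let $a$ be the treatment and let $z\in B$ be a child of $a$. Put a second, independent family of shares $\rho_v$ on $B$, in both models. Let $c_B$ be an independent bit equal to 1 with probability $\eta_B=\varepsilon\sqrt{\lambda_B/2}$.

- The visible part of $X_a$ is a *type*, $\ast$ or $\circ$. Its equation gives $\circ$ if $\rho_a=-1$, or if $c_B=1$ and $o_a=1$. Otherwise it gives $\ast$.
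- Type $\ast$ is a single low-level value, whose hidden signs all equal 1. With type $\circ$, and at all other variables, the hidden signs are independent and uniform.
- Each $v\in B\setminus\{a\}$ shows the pair $(\rho_v,o_v)$. The one exception is that $z$ shows two fresh uniform signs whenever $X_a\ne\ast$.

Let $\pi_B$ and $\pi_B'$ be the products of the first and second entries shown in $B\setminus\{a\}$. In $M_L$, when $X_a=\ast$,

$$\pi_B=\rho_a,\qquad\pi'_B=o_a\sigma_B.\tag{3}$$

We first bound $e_\tau$. Fix $\iota$. The low-level distribution can be generated as follows. In each treated district, draw the $\rho_v$, the bit $c_B$, and independent uniform signs $o_v$ for $v\ne z$. Together with $\iota$, these determine the types. Then draw the hidden signs, and put $o_z=\sigma_B\prod_{v\in B\setminus\{z\}}o_v$. Replacing each $\sigma_B$ by an independent uniform sign gives the high-level distribution. In particular, the types are independent and have the same law in both models.

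Condition on the types. The visible parts of the districts are then independent. The sign $\sigma_B$ is constant if every external parent of $B$ is set by $\iota$ or has value $\ast$, and is uniform otherwise. Let $\mathcal D$ be the set of treated districts that are untouched by $\iota$ and have constant $\sigma_B$. The two conditional laws agree for districts outside $\mathcal D$, since a touched district uses only a proper subfamily of its $o_v$. They also agree for type $\circ$, since then $o_z$ is not used. For $B\in\mathcal D$ of type $\ast$, they differ only in that $\pi_B'$ has mean $\pm\eta_B/(2-\eta_B)$ in $M_L$ and mean 0 in $M_H$. So their $\chi^2$ divergence is at most $\eta_B^2$.

The members of $\mathcal D$ of type $\circ$ form an independent set, since all their outgoing signs are uniform. Whether $B\in\mathcal D$ depends only on the types of other districts, and an untouched district has type $\circ$ with probability at least $1/2$. Hence $\mathbb E\sum_{B\in\mathcal D}\lambda_B\le2$. By (1) and Jensen's inequality, the total variation distance is at most $(\mathbb E\sum_{B\in\mathcal D}\eta_B^2)^{1/2}\le\varepsilon$.

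Now let $M'$ be equivalent to $M_L$, and fix $\tau_{\mathcal U}$. Apply Lemma A.5 with $\eta_B=0$ for plain districts, and drop the plain districts from $J$. Use a random implementation outside $J$ that gives the treatments there type $\circ$. Independently, choose a uniformly random subset $J'\subseteq J$, and set the treatments of its districts to $\ast$. Let $\delta$ be the probability that the two runs disagree under this random intervention.

For $B\in J$, let $N_B$ be the type that the treatment's equation in $M'$ returns during the run, whether or not it is overridden. Let $C_B$ be the corresponding type in $M_H$, which depends only on the context. We make three observations.

First, almost surely,

$$B\in J',\quad\pi_B=1,\quad\pi_B'=-\sigma_B\ \text{ in }M'\quad\Longrightarrow\quad N_B=\ast.\tag{4}$$

To see this, fix an intervention $\iota$ with $B\in J'$, and let $\iota^-$ leave the treatment of $B$ unset. Consider the event $\{X_a=\ast,\ \pi_B=1,\ \pi'_B=-\sigma_B\}$. By (3), in $M_L$ it holds under either intervention exactly when $\rho_a=1$ and $o_a=-1$. So it has probability $1/4$ under both, also in $M'$. In any context of $M'$ where it holds under $\iota^-$, the equation already returns $\ast$, so the run under $\iota$ is the same. The two sets of contexts are thus nested and have equal probability. This proves (4).

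Second, call $B\in J$ *marked* if $B\in J'$ and the high-level run has $\rho_a=1$, $c_B=1$, $o_a=1$, and $\pi'_B=-\sigma_B$. Here $\sigma_B$ is read from the run of $M'$. By Lemma A.5, $(\sigma_B)_{B\in J}$ is independent of the pair consisting of the context and $J'$. So districts are marked independently, with probabilities $\eta_B/16$. If $B$ is marked, then $C_B=\circ$. If the runs also agree, then $N_B=\ast$ by (4). Hence

$$\delta+\Pr\{N_B\ne C_B\text{ for some }B\in J\}\ \ge\ 1-\exp\Big(-\frac1{16}\sum_{B\in J}\eta_B\Big).$$

Third, fix the context and the implementation outside $J$. Reveal membership in $J'$ in the order that $M'$ gives to the treatments. Both $N_B$ and $C_B$ are known before the membership of $B$ is revealed. So, given that $B$ is the first district with $N_B\ne C_B$, it lies outside $J'$ with probability $1/2$, and then the runs disagree. The second term on the left above is therefore at most $2\delta$.

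Since $\sum_{B\in J}\eta_B\ge\varepsilon\kappa_2/(2\sqrt2)$, we conclude that

$$d^*_\tau\ge\tfrac13\Big(1-\exp\big(-\varepsilon\kappa_2/(32\sqrt2)\big)\Big).\tag{5}$$

One of the bounds (2) and (5) is at least $\frac13(1-\exp(-\varepsilon\kappa(G)/91))$. This is at least $\frac1{300}\min\{1,\varepsilon\kappa(G)\}$. ∎

**Theorem 3.4(c):** *If $G$ is tangled, then some models over $G$ have $e_\tau=0$ and $d^*_\tau\ge1/4$.*

**Proof:** There are distinct vertices $v_1,\dots,v_k$, with $k\ge2$ and indices read cyclically, such that $v_i$ has a child $z_i$ in the district of $v_{i+1}$. Indeed, we can take the tails of edges realizing a simple cycle of the district graph, or else two treatments of one district. Let $\Gamma_i$ be a bidirected path from $v_{i+1}$ to $z_i$, possibly a single vertex. Among $v_1,\dots,v_k$, it contains only $v_{i+1}$ and possibly $v_i$. Put independent families of shares $r^i$ on these paths.

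Give $X_{v_i}$ a hidden sign $s_i$. Its equation is $r^i_{v_i}$ if $v_i\in\Gamma_i$, and 1 otherwise. Give each $v\in\Gamma_i\setminus\{v_i\}$ a sign $o_v^i$. Its equation is $r^i_vs_i$ if $v=z_i$, and $r^i_v$ otherwise. The sign $o^i_{v_{i+1}}$ is hidden and the other $o_v^i$ are visible. So no $v_i$ has a visible part.

The shares on $\Gamma_i\setminus\{v_{i+1}\}$ are independent and uniform. Hence, under every intervention, the visible signs that are not set are independent and uniform. Let $M_H$ make them independent uniform signs. Then $e_\tau=0$.

We prove more than is needed here. Let $M'$ be a recursive model with the variables of $M_L$, whose distribution under each intervention is within $\gamma$ of that of $M_L$. Let $\delta=d_\tau(M',M_H)$. We claim that

$$\gamma+\delta\ge1/4.\tag{6}$$

In the order of $M'$, some $v_{i+1}$ precedes $v_i$. Let $\iota$ set $X_{v_i}$ to a value with $s_i=-1$, and let $\pi=\prod_{v\in\Gamma_i\setminus\{v_i\}}o^i_v$. In $M_L$, we have $\pi=1$ without intervention, and $\pi=-1$ with probability at least $1/2$ under $\iota$. So in $M'$ the two runs give different values of $\pi$ with probability at least $1/2-2\gamma$.

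The hidden factor of $\pi$ is the same in both runs of $M'$, since $v_{i+1}$ precedes $v_i$. The two high-level runs coincide, since $Y_{v_i}$ has only one value. So the visible factors differ with probability at most $2\delta$. This proves (6), and the case $\gamma=0$ is the theorem. ∎

### The remaining results

**Theorem 4.1:** *Let $G$ have a directed edge and no bidirected edges. Then $d^G_\tau\le12\kappa'(G)e_\tau$. For $0<\varepsilon\le1$, some models over $G$ have $e_\tau\le\varepsilon$ and $d^G_\tau\ge\frac1{12}\min\{1,\kappa'(G)\varepsilon\}$.*

**Proof:** Note that $\kappa'(G)\ge1$. For the upper bound we may assume, as before, that $e_\tau\le\varepsilon\le1/10$.

Give each vertex $v$ that has a parent its high-level exogenous variables and a private random table. Let its equation generate a value with law $p_v^x$, maximally coupled to $A_v^x$. This depends on $x$ only through the parents of $v$. Give the parentless variables independent exogenous values with their laws in $M_L$. The resulting model is over $G$ and equivalent to $M_L$.

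The joint law of the parentless variables is, after applying $\tau$, within $\varepsilon$ of the high-level one. Add an exogenous variable that no equation uses. With its help, $\tau_{\mathcal U}$ draws the rest of the high-level context so that the parentless variables are jointly maximally coupled. Summing over the place of the first disagreement and using Lemma A.3, the error is at most

$$\varepsilon+\max_x\sum_{v\text{ has a parent}}\Delta_v^x\le12\kappa'(G)\varepsilon.$$

For the lower bound, let $\lambda$ attain $\kappa'(G)$. Put $\eta_v=\varepsilon\sqrt{\lambda_v}$ if $v$ has a parent, and $\eta_v=0$ otherwise. Use independent uniform hidden signs on the edges. The visible part of $X_v$ is a sign with mean $\eta_v\sigma_v$, drawn with private noise. In $M_H$ it is uniform. Under any intervention, the visible signs that are not set are independent, and the biased ones lie in an independent set. So $e_\tau\le\varepsilon$ by (1).

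Let $M'$ be an equivalent model over $G$, with a topological order of $G$ as its order. Take $J$ from Lemma A.5, and put $\eta=\sum_{v\in J}\eta_v\ge\varepsilon\kappa'(G)/2$. Run $M'$ in one random context under two independent random implementations outside $J$. Let $\delta$ be the probability that the visible states differ.

Let $v\in J$ have a parent. The two values of $\sigma_v$ differ with probability $1/2$. So, with probability at least $1/2-\delta$, they differ and there has been no visible difference before $v$. The noise of $v$ is independent of everything earlier in both runs. By equivalence, its two visible values then have means $\eta_v$ and $-\eta_v$, and so differ with probability at least $\eta_v$.

Summing over the first difference gives $\delta\ge\eta(1/2-\delta)$. Both implementations have the same high-level image, so

$$d_\tau(M',M_H)\ge\frac\delta2\ge\frac{\eta}{4(1+\eta)}\ge\frac1{12}\min\{1,\kappa'(G)\varepsilon\}.\qquad∎$$

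**Proof of Corollary 5.1:** Let $M_L'$ be the model built for Theorem 3.4(a), with equations $F'_v$. Let $F_v^H$ be the equations of $M_H$. Put $F^*_v(x,u)=F'_v(x,u)$ if the image of this value is $F^H_v(\tau(x),\tau_{\mathcal U}(u))$. Otherwise let $F_v^*(x,u)$ be a fixed preimage of that high-level value.

The models $M_L'$ and $M_H$ are recursive in a common order, so $M^*$ is recursive. Its equations commute with $\tau$, so $d_\tau(M^*,M_H)=0$. If $\tau(M_L'(u,\iota))=M_H(\tau_{\mathcal U}(u),\tau\iota)$, then $M_L'(u,\iota)$ also solves the equations of $M^*$ under $\iota$. This gives the bound. The claim for tangled diagrams is (6) with $\delta=0$. ∎

**Proof of Corollary 5.2:** The error estimate for Theorem 3.4(a) uses only two facts about the intervention on $B_j$. It is $\mathcal F_{j-1}$-measurable, and on $\Omega_{j-1}$ its image is the intervention applied in $M_H$. Both hold for an implementation of a policy. So the bound holds for $M_L'$.

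In both $M_L$ and $M_L'$, the implementation produces the state $x$ exactly when the fixed intervention that it prescribes along $x$ produces $x$. By equivalence, the two models have the same distribution under the implementation. ∎
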